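\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumptions}
\newcommand{\pf}{\par\noindent\textit{Proof:} }
\newcommand{\carre}{\hfill$\Box$\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Five Rates for Randomized Network Resource Allocation Against the Full-Horizon Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An administrator reserves network resources before seeing the job requests and must respect one budget on average. Sid-Ali et al.\ asked under which conditions on the requests one can compete with the $T$-benchmark, the best fixed randomized reservation that meets the budget over the whole horizon. We answer this for conditions of the following form: the law of each request, given the past, lies in a known compact convex set $Q$, which either consists of full-support laws or contains all laws. Costs are averaged over the reservation draw, and the expected positive parts of the regret and of the cumulative violation must be small at every horizon up to $T$. For every finite network with a Slater distribution, we prove that the optimal rate is $O(1)$, $\Theta(T^{1/4})$, $\Theta(T^{1/3})$, $\Theta(T^{1/2})$ or $\Theta(T)$, and we determine which one from the hindsight linear program. All five occur on a single server of capacity three. The two intermediate rates are attained by a new feedback policy. The classification extends to request-dependent objectives in general position, and hence to almost every finite repeated game with one strictly feasible long-term constraint.
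\end{abstract}

\section{Introduction}

In online optimization with a long-term constraint, decisions precede the data and a budget must be respected on average. The natural comparator is the best fixed decision that respects the same budget over the same $T$ slots, called the \textit{$T$-benchmark}. Mannor, Tsitsiklis and Yu \cite{mty} showed that sublinear regret against it is in general incompatible with sublinear constraint violation. Much of the later literature therefore changes the comparator. It may be required to be feasible on every window of $K$ slots \cite{liak}, to spend almost evenly \cite{brav}, or to be feasible in expectation under i.i.d.\ constraints \cite{ynw}.

Sid-Ali, Lambadaris, Zhao, Shaikhet and Kheradmand \cite{src} used the window benchmark for resource reservation in networks with job transfers. Their bounds are not informative for $K=T$, and the later version \cite{src2} contains a counterexample for that case. Yet their simulations showed sublinear $T$-benchmark regret. They asked which conditions on the job requests make such a guarantee possible, noting that network traffic need not be adversarial.

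We describe a condition on the requests by a convex set $Q$ that contains the conditional law of every request given the past. This covers i.i.d.\ requests, Markov requests with positive transition probabilities, laws that drift within a known range, and arbitrary sequences. Let $V(q)$ be the benchmark cost per slot when the request frequencies are $q$. Under the assumptions of Section \ref{rand-sec} (one budget, a Slater distribution, and $Q$ known and either interior to the simplex or equal to it), we find the best rate at which regret and violation can be controlled at all horizons simultaneously.
\begin{itemize}
\item The rate is sublinear if and only if $V$ is concave on $Q$.
\item In that case it is $\Theta(\sqrt T)$ if $Q$ contains a \textit{singular} law, which is a form of degeneracy of the hindsight linear program. Without singular laws, it is $O(1)$ if $V$ is affine around $Q$.
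\item In all remaining cases the benchmark mixes two reservations with a weight $x(q)$, and the budget has a price $\lambda(q)$. The rate is $\Theta(T^{1/4})$ if both are constant on $Q$, $\Theta(T^{1/3})$ if neither is, and $\Theta(\sqrt T)$ if exactly one is.
\end{itemize}

The closest earlier results come from approachability. It is shown in \cite{mty} that the concave envelope of $V$ can be attained, and its optimality under a single constraint is studied there. Bernstein and Shimkin \cite{bs} attain it at rate $\sqrt T$, and restricted opponents are treated in \cite{bms}. These works anticipate the role of concavity. Our $O(\sqrt T)$ policy is that of \cite{bs}, and our linear lower bound follows the two-phase idea of \cite{mty}. To our knowledge, the classification of the sublinear cases is new, including both the upper and the lower bounds of orders $T^{1/4}$ and $T^{1/3}$. It is an analogue, for long-term constraints, of the classification of partial monitoring games \cite{pm}. Convex restrictions on conditional laws were used for unconstrained prediction in \cite{rst,bnr}. The nearly logarithmic bounds of online linear programming \cite{ly} concern a different problem, with a known horizon and with each request seen before the decision.

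Sections \ref{model-sec} and \ref{rand-sec} set up the model and the conditions on the requests. Section \ref{algo-sec} presents the feedback policy, Section \ref{per-sec} states the results, and Section \ref{ex-sec} works out examples. The proofs are in the appendix.

\section{Online resource reservation with a long-term budget}
\label{model-sec}

We use the model of \cite{src}. Let $\cR$ be the finite set of reservation vectors of the network, and let $\cB$ be the finite set of request vectors that can occur, with $|\cB|\ge2$. In slot $t$, a reservation $A^t\in\cR$ is made, then a request $B^t\in\cB$ arrives, and finally jobs are moved between servers. The transfer step is a fixed function of $(A^t,B^t)$. It enters the problem only through the transfer cost $C_T(A^t,B^t)$ and the violation cost $C_V(A^t,B^t)$ of the blocked jobs. The administrator minimizes the total reservation cost $C_R$ subject to an average budget $v$ on $C_V+C_T$.

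In \cite{src}, $C_R$ depends on the reservation alone. We also allow a cost $C_R(a,b)$ that depends on the request, which arises for instance when transfers are charged to the objective. No further structure of the cost tables is used, so the model includes the finite repeated games with one constraint of \cite{mty}.

\section{Randomized reservations and conditions on the requests}
\label{rand-sec}

Write $\cP(\cdot)$ for the simplex of distributions on a finite set. A \textit{policy} chooses $P^t\in\cP(\cR)$ as a function of $B^1,\dots,B^{t-1}$, and $A^t$ is drawn from $P^t$. For $P\in\cP(\cR)$, define $f_P,g_P\in\mathbb{R}^{\cB}$ by
\[
f_P(b)=\E_P[C_R(A,b)],\qquad g_P(b)=\E_P[C_V(A,b)+C_T(A,b)]-v .
\]
We call $(f_P,g_P)$ the \textit{cost pair} of $P$, and write $(f_a,g_a)$ for that of a reservation $a$. Vectors are also viewed as linear forms: $\phi(q)=\sum_bq(b)\phi(b)$. For a law $q\in\cP(\cB)$, the hindsight program and its dual are
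\begin{equation}
V(q)=\min\{f_P(q):\ g_P(q)\le0\}=\max_{\lambda\ge0}\ \min_{a\in\cR}\ (f_a+\lambda g_a)(q).
\label{lp}
\end{equation}
Let $\Lambda(q)$ be the interval of maximizing multipliers. If $\hat q_T$ is the empirical law of $B^1,\dots,B^T$, the $T$-benchmark regret and the cumulative violation of \cite{src} are
\[
R_T=\sum_{t=1}^Tf_{P^t}(B^t)-TV(\hat q_T),\qquad \Upsilon_T=\sum_{t=1}^Tg_{P^t}(B^t).
\]
We measure performance by $\Err_T=R_T^++\Upsilon_T^+$. Thus a surplus on one request path does not offset a deficit on another.

For $Q\subseteq\cP(\cB)$, a \textit{$Q$-process} is a random request sequence such that the conditional law $\pi_t$ of $B^t$ given $B^1,\dots,B^{t-1}$ always belongs to $Q$. The optimal rate is
\[
\rho_T(Q)=\inf_{\text{policies}}\ \sup_{Q\text{-processes}}\ \max_{t\le T}\ \E[\Err_t].
\]
The policy may depend on the cost tables, on $Q$ and on $T$. The following assumptions are in force throughout.

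\begin{ass}\label{ass}\mbox{}
\begin{enumerate}
\item Costs are scaled so that $|f_a(b)|,|g_a(b)|\le1$. There are $\tilde P\in\cP(\cR)$ and $\eta>0$ with $g_{\tilde P}(b)\le-\eta$ for all $b$.
\item Either $Q$ is a nonempty compact convex set of laws with full support on $\cB$, or $Q=\cP(\cB)$.
\item At least one of the following holds.
\begin{itemize}
\item[(a)] $C_R$ does not depend on the request.
\item[(b)] The tables are in \textit{general position}. This means that $g_a(b)\neq0$ for all $a,b$, and that the following holds for every full-support $q$ and every $\lambda\in\Lambda(q)$: two optimal solutions $P,P'$ of (\ref{lp}) with $f_P+\lambda g_P=f_{P'}+\lambda g_{P'}$ have the same cost pair.
\end{itemize}
\end{enumerate}
\end{ass}

\begin{rem}
The first assumption is that of \cite{src}, and every network of \cite{src} satisfies 3(a), however degenerate its costs. Condition 3(b) holds for Lebesgue-almost all tables (Lemma \ref{generic}).
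\end{rem}

Let $Q^\circ$ be the set of full-support laws in $Q$. Neighborhoods are always taken in $\cP(\cB)$. A full-support law $q$ is called
\begin{itemize}
\item \textit{flat} if a single $P$ is optimal in (\ref{lp}) for all laws near $q$;
\item an \textit{edge law} if it is not flat, $\Lambda(q)$ is a single positive number, and all optimal $P$ have the same cost pair;
\item \textit{singular} otherwise.
\end{itemize}
A typical singular law is one at which the optimal pair of reservations changes.

\begin{lem}\label{structure}
Suppose that $Q^\circ$ contains no singular law. Then either all its laws are flat, in which case $V$ is affine on a neighborhood of $Q^\circ$, or all are edge laws. In the second case there are $a_0,a_1\in\cR$ for which
\[
\kappa=f_{a_0}-f_{a_1},\qquad h=g_{a_1}-g_{a_0},\qquad s=-g_{a_0}
\]
have the following properties. The vector $s$ is not a multiple of $h$, and $h_0:=\min_{q\in Q}h(q)>0$. For all $q$ in a neighborhood of $Q^\circ$, put
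\begin{equation}
x(q)=\frac{s(q)}{h(q)},\qquad \lambda(q)=\frac{\kappa(q)}{h(q)} .
\label{xl}
\end{equation}
Then $0<x(q)<1$, the mixture of $a_0$ and $a_1$ with weight $x(q)$ on $a_1$ is optimal, and $\lambda(q)>0$ is the unique multiplier. The minimizers of $(f_a+\lambda(q)g_a)(q)$ are exactly the reservations whose cost pair lies on the segment between those of $a_0$ and $a_1$.
\end{lem}
\pf See Appendix \ref{tech}.

\section{A tangent feedback approach}
\label{algo-sec}

Suppose that $Q^\circ$ consists of edge laws. The policy mixes $a_0$ and $a_1$, with weight $x_t$ on $a_1$, so that
\[
f_{P^t}=f_{a_0}-x_t\kappa,\qquad g_{P^t}=x_th-s .
\]
It starts from the average of its own past weights and applies a correction that depends on the current violation. For a gain $\mu>0$ and an exponent $\gamma\ge0$, define
\[
\psi_t(y)=\mu t^{-\gamma}\tan(t^{-\gamma}y)\quad\text{for }|y|<\tfrac{\pi}{2}t^\gamma ,
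\]
and let $\psi_t(y)=\pm\infty$, with the sign of $y$, outside this range.

\begin{algorithm}
\caption{Tangent Feedback Algorithm for Online Resource Reservation}
\label{algo}
\begin{itemize}
\item Set $\Upsilon_0=0$ and $m_1=1/2$.
\item For $t=1,2,\dots$
\begin{itemize}
\item let $x_t$ be the projection of $m_t-\psi_t(\Upsilon_{t-1})$ onto $[0,1]$;
\item reserve $a_1$ with probability $x_t$, and $a_0$ otherwise;
\item observe $B^t$, and set $\Upsilon_t=\Upsilon_{t-1}+x_th(B^t)-s(B^t)$ and $m_{t+1}=\frac1t\sum_{k\le t}x_k$.
\end{itemize}
\end{itemize}
\end{algorithm}

The tangent is chosen because it solves the Riccati equation
\begin{equation}
\psi_t'=\mu t^{-2\gamma}+\psi_t^2/\mu .
\label{ric}
\end{equation}
Oscillating requests make a feedback rule lose an amount proportional to its slope. In our analysis the second term of (\ref{ric}) is absorbed by a negative quadratic term in the regret, and only the first is paid. Tangent drifts are known from the problem of keeping a Brownian motion in a strip at least energy \cite{ls}. The balance between a strip of width $W$ and a cost $W^{-2}$ per slot recalls the Berry--Gallager law \cite{bg}.

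\section{Performance analysis}
\label{per-sec}

Below, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the cost tables, on $Q$ and on $\mu$, but not on $T$ or on the request process.

\subsection{Bound on the constraint violation}

\begin{theo}\label{viol}
Suppose that $Q^\circ$ consists of edge laws. For every $Q$-process and every $T$, Algorithm \ref{algo} satisfies $\E|\Upsilon_T|\le\frac\pi2T^\gamma+C$.
\end{theo}
\pf See Appendix \ref{viol-proof}.

\subsection{Regret against the $T$-benchmark}

\begin{theo}\label{reg}
Suppose that $Q^\circ$ consists of edge laws and that $V$ is concave on $Q$. Run Algorithm \ref{algo} with $\mu\ge32/h_0$. Then $\E[\Err_T]\le CT^\gamma$ for every $Q$-process and every $T$, in each of the following cases:
\begin{itemize}
\item[(a)] $V$ is affine on a neighborhood of $Q^\circ$, and $\gamma=0$;
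\item[(b)] $x(\cdot)$ and $\lambda(\cdot)$ are both constant on $Q^\circ$, and $\gamma=1/4$;
\item[(c)] neither is constant on $Q^\circ$, and $\gamma=1/3$.
\end{itemize}
\end{theo}
\pf See Appendix \ref{reg-proof}.

\subsection{Classification of the optimal rates}

Our main result shows that these bounds are optimal and settles all other cases.

\begin{theo}\label{main}
Let Assumptions \ref{ass} hold. If $V$ is not concave on $Q$, then $\rho_T(Q)=\Theta(T)$. If $V$ is concave on $Q$, exactly one of the following holds.
\begin{enumerate}
\item $Q^\circ$ contains a singular law. Then $\rho_T(Q)=\Theta(T^{1/2})$.
\item $Q^\circ$ contains no singular law, and $V$ is affine on a neighborhood of $Q^\circ$. Then $\rho_T(Q)=O(1)$.
\item $Q^\circ$ consists of edge laws, and $V$ is not affine on any neighborhood of $Q^\circ$. Then, with $x(\cdot)$ and $\lambda(\cdot)$ as in (\ref{xl}),
\[
\rho_T(Q)=\begin{cases}
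\Theta(T^{1/4})&\text{if both are constant on }Q^\circ,\\
\Theta(T^{1/3})&\text{if neither is constant on }Q^\circ,\\
\Theta(T^{1/2})&\text{if exactly one is constant on }Q^\circ.
\end{cases}
\]
\end{enumerate}
Each upper bound is attained by a policy that does not depend on $T$.
\end{theo}
\pf The cases are exhaustive by Lemma \ref{structure}. See Appendix \ref{upper-proof} for the upper bounds, and Appendices \ref{sing-proof} and \ref{edge-proof} for the lower bounds.

\begin{coro}
Let items 1 and 3 of Assumptions \ref{ass} hold. For i.i.d.\ requests with a known full-support law, the optimal rate is $O(1)$, $\Theta(T^{1/4})$ or $\Theta(T^{1/2})$. For arbitrary request sequences, it is $O(1)$, $\Theta(T^{1/3})$, $\Theta(T^{1/2})$ or $\Theta(T)$.
\end{coro}
\pf On a singleton $Q$, every function is concave and constant. If $Q=\cP(\cB)$, then $x(\cdot)$ is not constant, because $s$ is not a multiple of $h$. \carre

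\begin{rem}
The two intermediate exponents have a simple informal explanation. Keeping the violation within $W$ of zero requires corrections to $x_t$ of size about $1/W$. They are chosen before the request, so their value is random. With a constant price, this creates a fluctuation of order $\sqrt T/W$, which equals $W$ at $W=T^{1/4}$. With a variable price, the requests can also be biased by about $1/W$ against each correction. This costs $T/W^2$, which equals $W$ at $W=T^{1/3}$.
\end{rem}

\begin{rem}
As in \cite{src}, $R_T$ and $\Upsilon_T$ average over the draw of $A^t$. Using the sampled costs adds a martingale of size $O(\sqrt T)$ to each of them. We do not claim rates below $\sqrt T$ for sampled costs.
\end{rem}

\section{Examples}
\label{ex-sec}

Take one server with $\cR=\cB=\{1,2,3\}$, $C_R(a)=a$, $C_V(a,b)=(b-a)^+$ and $v=1/2$; rescaling the costs does not affect the rates. Describe a law by $\sigma=q(2)+q(3)$ and $\tau=q(3)$. Full-support laws with $\sigma+\tau<1/2$ are flat, since reserving one unit is strictly feasible. Those with $\tau<1/2<\sigma+\tau$ are edge laws, with $a_0=2$, $a_1=1$ and
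\[
x=\frac{1/2-\tau}{\sigma},\qquad\lambda=\frac1\sigma,\qquad V=2-x .
\]
Theorem \ref{main} gives all five rates on this server.

\begin{center}
\begin{tabular}{llll}
\hline
range of $\sigma$ & range of $\tau$ & reason & $\rho_T(Q)$\\
\hline
$\{1/4\}$ & $\{1/8\}$ & flat law & $O(1)$\\
$\{1/2\}$ & $\{1/4\}$ & $x$ and $\lambda$ are constant & $\Theta(T^{1/4})$\\
$[1/2,3/4]$ & $\{1/4\}$ & $V$ is concave, $x$ and $\lambda$ vary & $\Theta(T^{1/3})$\\
$\{1/2\}$ & $[1/8,1/4]$ & $V$ is concave, only $x$ varies & $\Theta(T^{1/2})$\\
$[1/2,3/4]$ & $[1/8,1/4]$ & $V$ is not concave & $\Theta(T)$\\
\hline
\end{tabular}
\end{center}

For a fully adversarial example, take $\cR=\{1,2,3,4\}$, $\cB=\{3,4\}$, $C_R(a)=a$, $C_V(a,b)=((b-a)^+)^2$ and $v=4$. Every full-support law is an edge law with $a_0=2$ and $a_1=1$. Here
\[
\lambda=\frac1{3+2q(4)},\qquad x=\frac{15\lambda-3}{2},
\]
and $V=2-x$ is concave. Algorithm \ref{algo} therefore has $T$-benchmark regret and violation $O(T^{1/3})$ on every request sequence and at every horizon, and no policy improves this order.

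\section{Conclusion}

Under Assumptions \ref{ass}, concavity of the hindsight cost on $Q$ decides whether the $T$-benchmark is attainable at all horizons, and the primal and dual solutions of the hindsight program decide the rate. Several questions remain. Our policies are selected with knowledge of $Q$, and we do not know whether one policy is optimal for all $Q$ at once. We have not treated proper subsets $Q$ that mix laws of different supports. Finally, our lower bounds use more than one horizon, so a guarantee required only at a single known horizon may obey a different classification.

\appendix

\subsection{Technical results}
\label{tech}

Slater's condition gives $\Lambda(q)\subseteq[0,2/\eta]$. By (\ref{lp}), $V$ is therefore Lipschitz, and every limit of multipliers of laws tending to $q$ belongs to $\Lambda(q)$. Also,
\begin{equation}
(f_P+\lambda g_P)(q)\ge V(q)\qquad\text{for all }P\text{ and all }\lambda\in\Lambda(q),
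\label{weak}
\end{equation}
with equality when $P$ is optimal. A reservation attaining equality is called \textit{active} at $(q,\lambda)$. The function of $\lambda$ maximized in (\ref{lp}) is concave and piecewise linear. Its one-sided slopes are the extreme values of $g_a(q)$ over the minimizing reservations. In particular, if $\lambda$ is interior to $\Lambda(q)$, all active reservations have $g_a(q)=0$, and all distributions on them are optimal.

\smallskip\noindent\textit{Proof of Lemma \ref{structure}:}
Let $q$ be an edge law with multiplier $\lambda$. As $\lambda$ is unique and positive, there are active reservations with $g_a(q)<0$ and with $g_a(q)>0$. The convex hull of the active cost pairs is thus a polytope whose relative interior meets the hyperplane $\{(f,g):g(q)=0\}$. Its section by this hyperplane is the set of optimal cost pairs, which is one point. Hence the polytope is a segment. Let $a_0,a_1$ give its endpoints, with $g_{a_0}(q)<0<g_{a_1}(q)$.

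For $q'$ near $q$, the number $\lambda(q')>0$ makes $(f+\lambda(q')g)(q')$ constant on the segment. All reservations off the segment remain strictly worse, and the mixture with weight $x(q')\in(0,1)$ meets the budget exactly. These are therefore optimal dual and primal solutions. The multiplier and the optimal cost pair are unique, since $g_{a_0}(q')<0<g_{a_1}(q')$. If $s$ were a multiple of $h$, then $q$ would be flat. So $x(\cdot)$ is nowhere locally constant, and $q'$ is an edge law with the same segment.

The flat laws form an open set, on which $V$ is locally affine. The edge laws with a given segment also form an open set. These sets are disjoint and $Q^\circ$ is connected, which gives the dichotomy.

It remains to show $h_0>0$ when $Q=\cP(\cB)$. By continuity, $0\le s(b)\le h(b)$ for all $b$. Under 3(b), $s(b)\ne0$. Under 3(a), $\kappa$ is a positive constant, and $h(q)\ge\eta\kappa/2$ because $\lambda(q)\le2/\eta$. \carre

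\begin{lem}\label{expand}
Suppose that $Q^\circ$ consists of edge laws. For $q\in Q^\circ$, put
\[
u_q=x(q)h-s,\qquad w_q=\lambda(q)h-\kappa,\qquad r_q=f_{a_0}-x(q)\kappa+\lambda(q)u_q .
\]
Then $u_q\ne0$ and $u_q(q)=w_q(q)=0$. For $q'$ in a neighborhood of $Q^\circ$,
\begin{equation}
r_q(q')-V(q')=\frac{u_q(q')w_q(q')}{h(q')}=h(q')\big(x(q')-x(q)\big)\big(\lambda(q')-\lambda(q)\big).
\label{exp}
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $|V(q')-r_q(q')|\le C_q\|q'-q\|^2$ for all $q'\in\cP(\cB)$;
\item[(ii)] $V$ is affine on a neighborhood of $Q^\circ$ if and only if $w_q=0$;
\item[(iii)] if $V$ is concave on $Q$ and neither $x(\cdot)$ nor $\lambda(\cdot)$ is constant on $Q^\circ$, then $x(\cdot)=\alpha+\beta\lambda(\cdot)$ on $Q$ for some $\alpha\in\mathbb{R}$ and $\beta>0$.
\end{itemize}
\end{lem}
\pf Identity (\ref{exp}) follows by substituting $V(q')=f_{a_0}(q')-h(q')x(q')\lambda(q')$. It gives (i) near $q$, and boundedness gives (i) elsewhere. If $w_q=0$, then $V=r_q$ near $Q^\circ$. Conversely, if $V$ is affine near $q$, it equals $r_q$ there by (i). The product of the linear forms $u_q$ and $w_q$ then vanishes on an open set, so $w_q=0$.

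For (iii), concavity and (i) give $V\le r_q$ on $Q$. Hence (\ref{exp}) is nonnegative for all $q,q'\in Q^\circ$. The image of $Q^\circ$ under $(\lambda,x)=(\kappa,s)/h$ is convex, as this map is linear-fractional with a positive denominator. The image contains no segment of negative slope, so it has empty interior and lies on a line. Both coordinates vary, so the slope of the line is finite and positive. \carre

\begin{lem}\label{singular}
If $q$ is singular and $V$ is differentiable at $q$, then $\Lambda(q)$ has nonempty interior and $g_P\ne0$ for every optimal $P$.
\end{lem}
\pf Let $r$ be the linear form tangent to $V$ at $q$, so that $r(q)=V(q)$. Let $P$ be optimal, $\sum_bd(b)=0$ and $\lambda_\epsilon\in\Lambda(q+\epsilon d)$. By (\ref{weak}) and $g_P(q)\le0$,
\[
V(q+\epsilon d)\le V(q)+\epsilon(f_P+\lambda_\epsilon g_P)(d).
\]
Letting $\epsilon\downarrow0$ gives $r(d)\le\max_{\lambda\in\Lambda(q)}(f_P+\lambda g_P)(d)$. Adding a multiple of $q$ to $d$ changes both sides equally, so this holds for all $d\in\mathbb{R}^{\cB}$. By separation,
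\begin{equation}
r=f_P+\lambda_Pg_P\qquad\text{for some }\lambda_P\in\Lambda(q).
\label{tangent}
\end{equation}

Suppose that $\Lambda(q)$ is a single positive number. Then (\ref{tangent}) shows that all optimal cost pairs coincide, under either 3(a) or 3(b). So $q$ is not singular.

Suppose that $\Lambda(q)=\{0\}$. Then some minimizer $a$ of $f_a(q)$ has $g_a(q)<0$, and $f_a=r$ by (\ref{tangent}). Any other minimizer $a'$ can be mixed with $a$ into an optimal solution, so $f_{a'}=r$ too. Thus $a$ stays optimal near $q$, and $q$ is flat.

Hence $\Lambda(q)$ has an interior point $\lambda$. Suppose that an optimal $P_0$ has $g_{P_0}=0$, so that $f_{P_0}=r$. There are two cases.
\begin{itemize}
\item All optimal $P$ have $g_P=0$. Then all reservations active at $(q,\lambda)$ have cost pair $(r,0)$. By (\ref{lp}), $V\ge r$ near $q$, so $P_0$ stays optimal there.
\item Some optimal $P$ has $g_P\ne0$. Then (\ref{tangent}) rules out 3(b). Under 3(a) we have $f_P=f_{P_0}$, so $\lambda_P=0$. Thus $V(q)=\min_aC_R(a)$, and $P_0$ is optimal at every law.
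\end{itemize}
In both cases $q$ is flat, a contradiction. \carre

\begin{lem}\label{moment}
Let $M$ be a martingale with $M_0=0$ whose increments are bounded in absolute value by predictable numbers $\sigma_t$. If $\sum_{t\le n}\sigma_t^2\le C_1L$ surely and $\E M_n^2\ge c_1L$, then $\E M_n^+=\frac12\E|M_n|\ge c\sqrt L$, where $c>0$ depends only on $c_1,C_1$.
\end{lem}
\pf Hoeffding's lemma gives $\E e^{\theta M_n}\le e^{\theta^2C_1L/2}$ for all $\theta$, so $\E M_n^4\le CL^2$. Now use H\"older's inequality $\E M_n^2\le(\E|M_n|)^{2/3}(\E M_n^4)^{1/3}$. \carre

\begin{lem}\label{generic}
Condition 3(b) holds for Lebesgue-almost all tables $(f_a,g_a)_{a\in\cR}$.
\end{lem}
\pf Tables with a zero entry form a null set. Suppose that the second requirement fails for $q,\lambda,P,P'$. Put $z=P-P'$, let $I$ be its support, and put $L_a=f_a+\lambda g_a$. Then $\sum_az_aL_a=0$, and $L_a(q)$ is the same for all $a\in I$. For fixed $(q,z,\lambda)$, these linear equations on the tables have rank $|\cB|+|I|-2$. The law $q$ and the direction of $z$ have $|\cB|+|I|-3$ degrees of freedom. The case $\lambda>0$ adds one parameter, and also the independent equation $\sum_az_ag_a(q)=0$. So the exceptional tables lie in finitely many smooth families of linear subspaces whose codimension exceeds the number of parameters. Their union is null. \carre

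\subsection{Proof of Theorem \ref{viol}}
\label{viol-proof}

Put $W_t=\frac\pi2t^\gamma$ for $t\ge1$, and $W_0=0$. The algorithm reserves $a_0$ when $\Upsilon_{t-1}\ge W_t$ and $a_1$ when $\Upsilon_{t-1}\le-W_t$. If $Q=\cP(\cB)$, then $g_{a_0}\le0\le g_{a_1}$ coordinatewise, so $|\Upsilon_t|\le W_t+1$ by induction.

Otherwise $g_{a_0}(q)\le-c$ on $Q$. So there are $\theta>0$ and $\varrho<1$ with $\sum_bq(b)e^{\theta g_{a_0}(b)}\le\varrho$ for all $q\in Q$. Let $Y_t=e^{\theta(\Upsilon_t-W_t)}$. Separating the cases $\Upsilon_{t-1}\ge W_t$ and $\Upsilon_{t-1}<W_t$ gives $\E Y_t\le\varrho\,\E Y_{t-1}+e^\theta$. Hence $\E Y_t$ is bounded, and so is $\E(\Upsilon_t-W_t)^+$. The same argument applies to $-\Upsilon_t$. \carre

\subsection{Proof of Theorem \ref{reg}}
\label{reg-proof}

Write $g_t=\Upsilon_t-\Upsilon_{t-1}$ and $D(z)=\sum_{t\le T}(x_t-z)^2$. We begin with a deterministic property of the algorithm.

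\begin{lem}\label{control}
If $\mu\ge2$, then for every request sequence and every $z\in[0,1]$,
\[
\sum_{t=1}^T(x_t-z)g_t\le\frac8\mu D(z)+|\Upsilon_T|+2\sum_{t=1}^T\frac{|\Upsilon_t|}t+5\mu\sum_{t=1}^Tt^{-2\gamma}.
\]
\end{lem}
\pf Let $\varphi_t(y)$ be the projection of $\psi_t(y)$ onto $[m_t-1,m_t]$, and put $\nu_t=\varphi_t(\Upsilon_{t-1})=m_t-x_t$. Since $|m_{t+1}-m_t|\le1/t$, summation by parts gives
\begin{equation}
\sum_{t=1}^T(m_t-z)g_t\le|\Upsilon_T|+\sum_{t=1}^T\frac{|\Upsilon_t|}t .
\label{abel}
\end{equation}

The function $\varphi_t$ is Lipschitz, nondecreasing, zero at $0$ and bounded by $1$ in absolute value. By (\ref{ric}), $\varphi_t'\le\mu t^{-2\gamma}+\varphi_t^2/\mu$ almost everywhere. Let $S$ be the maximum of $|\varphi_t|$ between $\Upsilon_{t-1}$ and $\Upsilon_t$. As $|g_t|\le1$, $S\le1$ and $\mu\ge2$,
\[
S\le|\nu_t|+\mu t^{-2\gamma}+S/2 .
\]
Thus $S^2\le8\nu_t^2+8\mu^2t^{-4\gamma}$, and $\varphi_t'\le8\nu_t^2/\mu+9\mu t^{-2\gamma}$ on that interval. With $F_t(y)=\int_0^y\varphi_t\ge0$, Taylor's formula gives
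\[
-\nu_tg_t\le F_t(\Upsilon_{t-1})-F_t(\Upsilon_t)+4\nu_t^2/\mu+5\mu t^{-2\gamma}.
\]
We have $|\psi_{t+1}|\le|\psi_t|$, and the projection interval moves by at most $1/t$. Hence $F_{t+1}(y)\le F_t(y)+|y|/t$. Summing over $t$ yields
\begin{equation}
-\sum_{t=1}^T\nu_tg_t\le\sum_{t=1}^T\frac{|\Upsilon_t|}t+\frac4\mu\sum_{t=1}^T\nu_t^2+5\mu\sum_{t=1}^Tt^{-2\gamma}.
\label{pot}
\end{equation}
Finally $\nu_1=0$, and the usual recursion for the sample variance reads $\sum_t\frac{t-1}t\nu_t^2=\min_{z'}D(z')$. So $\sum_t\nu_t^2\le2D(z)$. Adding (\ref{abel}) and (\ref{pot}) proves the lemma. \carre

\noindent\textit{Localization.}
If $Q=\cP(\cB)$, let $\cN=Q$; the solutions (\ref{xl}) remain optimal on it by continuity. Otherwise let $\cN$ be a small compact convex neighborhood of $Q$ on which Lemma \ref{structure} applies. Let $G$ be the event $\{\hat q_T\in\cN\}$. The average of $\pi_1,\dots,\pi_T$ lies in $Q$, and its mean squared distance to $\hat q_T$ is at most $1/T$. Therefore
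\begin{equation}
\mathbb{P}(G^c)\le C/T .
\label{good}
\end{equation}
Since $\Err_T\le3T$, the event $G^c$ contributes $O(1)$ to $\E[\Err_T]$.

On $G$, put $\hat\lambda=\lambda(\hat q_T)$ and $J=R_T+\hat\lambda\Upsilon_T$. We have $(\hat\lambda h-\kappa)(\hat q_T)=0$ and $V(\hat q_T)=(f_{a_0}-\hat\lambda s)(\hat q_T)$. It follows that, for every real $z$,
\begin{equation}
J=\sum_{t=1}^T(x_t-z)(\hat\lambda h-\kappa)(B^t).
\label{J}
\end{equation}
By Theorem \ref{viol}, it suffices to prove $\E[J^+\mathbf 1_G]\le CT^\gamma$. In case (a), Lemma \ref{expand}(ii) gives $\kappa=\hat\lambda h$, so $J=0$.

\smallskip\noindent\textit{A common inequality for (b) and (c).}
In both cases $x(\cdot)=\alpha+\beta\lambda(\cdot)$ on $Q$ with $\beta>0$. In case (c) this is Lemma \ref{expand}(iii), and in case (b) we choose $\beta=1$. The linear form $\xi=\alpha h+\beta\kappa-s$ then vanishes on $Q$. Put $\hat z=\alpha+\beta\hat\lambda$. If $Q=\cP(\cB)$, then $\hat z=x(\hat q_T)\in[0,1]$. Otherwise we shrink $\cN$ so that $\hat z\in[0,1]$ on $G$. Since
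\[
\beta(\hat\lambda h-\kappa)=(x_th-s)-(x_t-\hat z)h-\xi ,
\]
identity (\ref{J}) becomes
\begin{equation}
\beta J=\sum_t(x_t-\hat z)g_t-\sum_t(x_t-\hat z)^2h(B^t)-\sum_t(x_t-\hat z)\xi(B^t).
\label{split}
\end{equation}

For fixed $z\in[0,1]$, the variables
\[
\Delta_t(z)=-(x_t-z)^2\big(h(B^t)-h(\pi_t)\big)-(x_t-z)\xi(B^t)
\]
are martingale differences with $|\Delta_t(z)|\le C_1|x_t-z|$. Put $H(z)=\sum_t\Delta_t(z)-h_0D(z)/2$. Hoeffding's lemma gives $\E e^{\theta H(z)}\le1$ for $\theta=h_0/C_1^2$. The function $H$ is $CT$-Lipschitz. Summing these exponential moments over a grid of mesh $1/T$ therefore gives $\E\sup_zH(z)^+\le C\log(2T)$.

As $h(\pi_t)\ge h_0$, the last two terms of (\ref{split}) add up to at most $H(\hat z)-h_0D(\hat z)/2$. We bound the first term by Lemma \ref{control}, using $8/\mu\le h_0/4$; note that $\mu\ge16$ because $h_0\le2$. Together with Theorem \ref{viol}, this yields a random variable $Z\ge0$ such that
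\begin{equation}
\beta J+\frac{h_0}4D(\hat z)\le Z\quad\text{on }G,\qquad \E Z\le C\big(T^\gamma+T^{1-2\gamma}\big).
\label{master}
\end{equation}
For $\gamma=1/3$, this proves (c).

\smallskip\noindent\textit{Case (b).}
Let $x^*,\lambda^*$ be the constant values. The form $w=\lambda^*h-\kappa$ vanishes on $Q$, so the $w(B^t)$ are martingale differences. On $G$ we have $\hat z-x^*=\hat\lambda-\lambda^*=-w(\hat q_T)/h(\hat q_T)$. Hence $\E[(\hat\lambda-\lambda^*)^2\mathbf 1_G]\le C/T$. By (\ref{J}) with $z=x^*$,
\[
J=\sum_t(x_t-x^*)w(B^t)+(\hat\lambda-\lambda^*)\sum_t(x_t-x^*)h(B^t).
\]
Put $\bar D=\E D(x^*)$. The first sum is a martingale with second moment at most $C\bar D$. The second sum is at most $C\sqrt{TD(x^*)}$ in absolute value. By the Cauchy--Schwarz inequality,
\[
\E[|J|\mathbf 1_G]\le C\sqrt{\bar D}.
\]
On the other hand, $D(x^*)\le2D(\hat z)+2T(\hat z-x^*)^2$ on $G$, and $D(x^*)\le T$ always. So (\ref{good}) and (\ref{master}) with $\gamma=1/4$ give $\bar D\le C\sqrt T+C\sqrt{\bar D}$. Therefore $\bar D\le C\sqrt T$ and $\E[|J|\mathbf 1_G]\le CT^{1/4}$. \carre

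\subsection{The remaining upper bounds in Theorem \ref{main}}
\label{upper-proof}

The bound $O(T)$ is trivial. In view of Theorem \ref{reg}, two bounds remain.

\smallskip\noindent\textit{Flat laws.}
Suppose that all laws of $Q^\circ$ are flat. Let $\cN$ be a compact convex neighborhood of $Q$ consisting of flat laws, or $\cN=Q$ if $Q=\cP(\cB)$. Then $V$ equals a linear form $r$ on $\cN$. A distribution that is optimal on an open subset of $\cN$ has $f_P=r$. By compactness, every $q\in\cN$ thus admits a $P$ with $f_P=r$ and $g_P(q)\le0$. The minimax theorem on $\{P:f_P=r\}\times\cN$ gives one such $P$ for all $q\in\cN$. Playing it in every slot makes $\Err_T=0$ whenever $\hat q_T\in\cN$. The estimate (\ref{good}) then gives $\E[\Err_T]\le C$.

\smallskip\noindent\textit{The bound $O(\sqrt T)$ for concave $V$.}
We use the method of \cite{bs}, with the opponent restricted to $Q$. Let $\Phi(P,q)=(f_P(q),g_P(q),q)$, identify a request with its point mass, and set $Z_0=0$. Let $(P^t,q^t_*)$ be a saddle point of $\langle Z_{t-1},\Phi(P,q)\rangle$, minimized over $P\in\cP(\cR)$ and maximized over $q\in Q$. Let $P^t_*$ be optimal in (\ref{lp}) at $q^t_*$, and set
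\[
Z_t=Z_{t-1}+\Phi(P^t,B^t)-\Phi(P^t_*,q^t_*).
\]
The saddle point inequalities give $\langle Z_{t-1},\Phi(P^t,\pi_t)-\Phi(P^t_*,q^t_*)\rangle\le0$, so $\E\|Z_T\|^2\le CT$. The second coordinate shows that $\Upsilon_T\le\|Z_T\|$. By concavity and the Lipschitz property of $V$, the other coordinates give
\[
\sum_tf_{P^t}(B^t)\le\sum_tV(q^t_*)+\|Z_T\|\le TV\Big(\frac1T\sum_tq^t_*\Big)+\|Z_T\|\le TV(\hat q_T)+C\|Z_T\| .
\]
Hence $\E[\Err_T]\le C\sqrt T$. \carre

\subsection{Lower bounds for nonconcave costs and singular laws}
\label{sing-proof}

From now on, fix a large $T$ and an arbitrary policy. Let $n=\lfloor T/2\rfloor$, and let $e$ be the supremum of $\max_{t\le T}\E[\Err_t]$ over all $Q$-processes. No constant or $o(\cdot)$ term below depends on the policy.

\begin{lem}\label{twophase}
Let $q^1,q^2\in\cP(\cB)$ and $\lambda_i\in\Lambda(q^i)$, labeled so that $\lambda_1\ge\lambda_2$. Put $\bar q=(q^1+q^2)/2$ and $\Gamma=V(q^1)+V(q^2)-2V(\bar q)$. Draw requests independently, from $q^1$ for $n$ slots and then from $q^2$. With probability at least $1/2$,
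\[
\Err_n+\Err_{2n}\ge cn\Gamma-C\sqrt n ,
\]
where $c,C$ do not depend on $q^1,q^2$.
\end{lem}
\pf We have
\[
R_{2n}+\lambda_2\Upsilon_{2n}+(\lambda_1-\lambda_2)\Upsilon_n
=\sum_{t=1}^{n}(f_{P^t}+\lambda_1g_{P^t})(B^t)+\sum_{t=n+1}^{2n}(f_{P^t}+\lambda_2g_{P^t})(B^t)-2nV(\hat q_{2n}).
\]
The left side is at most $C(\Err_n+\Err_{2n})$. By (\ref{weak}), the right side is at least $n\Gamma-|M|-Cn\|\hat q_{2n}-\bar q\|$, where $M$ is a sum of $2n$ bounded martingale differences. The two subtracted terms have mean $O(\sqrt n)$, so Markov's inequality concludes the proof. \carre

If $V$ is not concave on $Q$, continuity gives $q^1,q^2\in Q$ with $\Gamma>0$. Lemma \ref{twophase} then gives $e\ge cT$.

Now let $q\in Q^\circ$ be singular, and let the requests be i.i.d.\ with law $q$. We show that $e\ge c\sqrt T$. The function $V$ is Lipschitz and semialgebraic. Its difference quotients along a ray are bounded semialgebraic functions of one variable, so they converge. The one-sided directional derivative $V'(d)$ at $q$ therefore exists for all $d$ with $\sum_bd(b)=0$. The Lipschitz property then gives
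\[
V(q+d)=V(q)+V'(d)+o(\|d\|).
\]
The vector $\sqrt T(\hat q_T-q)$ has bounded second moments and converges in law to a centered Gaussian vector $\Xi$, which is nondegenerate on this space of directions. Hence
\begin{equation}
T\,\E V(\hat q_T)=TV(q)+\sqrt T\,\E V'(\Xi)+o(\sqrt T).
\label{clt}
\end{equation}

\smallskip\noindent\textit{Case 1: $V'$ is concave and not linear.}
Then $V'(d)+V'(-d)\le0$, with strict inequality on a nonempty open set. So $\E V'(\Xi)<0$. For $\lambda\in\Lambda(q)$, (\ref{weak}) and (\ref{clt}) give $\E[R_T+\lambda\Upsilon_T]\ge c\sqrt T$.

\smallskip\noindent\textit{Case 2: $V'$ is not concave.}
Choose $d_1,d_2$ with $V'(d_1)+V'(d_2)>2V'((d_1+d_2)/2)$. Apply Lemma \ref{twophase} to the laws $q+Ld_i/\sqrt n$, which need not belong to $Q$. For a large enough constant $L$ and all large $n$, the event $\{\Err_n+\Err_{2n}\ge\sqrt n\}$ has probability at least $1/2$ under the two-phase law. The likelihood ratio of that law with respect to $q^{\otimes2n}$ has second moment at most $(1+CL^2/n)^{2n}$, which is bounded. By the Cauchy--Schwarz inequality, the event has probability at least $c$ under $q^{\otimes2n}$.

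\smallskip\noindent\textit{Case 3: $V'$ is linear.}
By Lemma \ref{singular}, we can choose $\lambda$ in the interior of $\Lambda(q)$. Let $\cA$ be the active set at $(q,\lambda)$, and put $\epsilon_t=P^t(\cR\setminus\cA)$. Inactive reservations satisfy (\ref{weak}) with a positive gap, and $\E V'(\Xi)=0$. So (\ref{clt}) gives $\E\sum_t\epsilon_t\le Ce+o(\sqrt T)$.

Every distribution $P$ on $\cA$ is optimal, with $g_P(q)=0$ and $g_P\ne0$. By compactness and full support, the variance of $g_P(B^t)$ is at least $c$ for all such $P$. Let $\bar P^t$ be $P^t$ conditioned on $\cA$, or any distribution on $\cA$ if $\epsilon_t=1$. The martingale $M_T=\sum_tg_{\bar P^t}(B^t)$ satisfies $|M_T-\Upsilon_T|\le2\sum_t\epsilon_t$. Lemma \ref{moment} now gives
\[
c\sqrt T\le\E M_T^+\le Ce+o(\sqrt T).
\]

In each case $e\ge c\sqrt T$. \carre

\subsection{Lower bounds for edge laws}
\label{edge-proof}

We are in case 3 of Theorem \ref{main}. Fix $q\in Q^\circ$, and abbreviate $x(q),\lambda(q),u_q,w_q,r_q$ to $x,\lambda,u,w,r$. By Lemma \ref{expand}, $u$ and $w$ are nonzero and have mean zero under $q$. Both therefore have positive variance.

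Let $\cA$ be the active set, and let $x_a\in[0,1]$ be the position of $a\in\cA$ on the segment from $a_0$ to $a_1$. Put
\[
y_t=\sum_{a\in\cA}P^t(a)(x_a-x),\qquad\epsilon_t=P^t(\cR\setminus\cA).
\]
For $a\in\cA$ we have $g_a=u+(x_a-x)h$ and $f_a+\lambda g_a=r+(x_a-x)w$. Thus
\begin{equation}
\|g_{P^t}-u\|\le C(|y_t|+\epsilon_t),\qquad f_{P^t}+\lambda g_{P^t}=r+y_tw+\zeta_t ,
\label{dec}
\end{equation}
where $\|\zeta_t\|\le C\epsilon_t$, and $\zeta_t(q')\ge c\epsilon_t$ for all $q'$ in a fixed neighborhood of $q$.

Fix $d$ with $q\pm d\in Q$ and $w(d)\ge0$, possibly $d=0$. For small $\delta\ge0$, consider the $Q$-process
\[
\pi_t=q+\delta\,\mathrm{sign}(y_t)\,d .
\]
Put $M_t=\sum_{k\le t}y_kw(B^k)$ and $\bar e=e+1+\delta^2T$.

\begin{lem}\label{pin}
For all $t\le T$, we have $\E M_t=\delta w(d)\,\E\sum_{k\le t}|y_k|$ and
\[
\E|R_t|+\E|\Upsilon_t|+\E|M_t|+\E\sum_{k\le t}\epsilon_k\le C\bar e .
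\]
\end{lem}
\pf The first claim follows from $w(q)=0$. By (\ref{dec}),
\begin{equation}
R_t+\lambda\Upsilon_t=M_t+\sum_{k\le t}\zeta_k(B^k)+\chi_t,\qquad\chi_t=t\big(r(\hat q_t)-V(\hat q_t)\big).
\label{pinid}
\end{equation}
Lemma \ref{expand}(i) gives $\E|\chi_t|\le C(1+\delta^2t)$. Take expectations in (\ref{pinid}) and use $\E M_t\ge0$. This gives both $\E\sum_{k\le t}\epsilon_k\le C\bar e$ and $\E[R_t+\lambda\Upsilon_t]\ge-C\bar e$. The positive parts of $R_t$ and $\Upsilon_t$ have mean at most $e$, and $\lambda>0$. So their negative parts have mean at most $C\bar e$. Identity (\ref{pinid}) then bounds $\E|M_t|$. \carre

We next show that a small violation forces large corrections $y_t$. Take $k=\lfloor T/\ell\rfloor\ge1$ consecutive blocks $I$ of $\ell$ slots, and put
\[
S=\sum_I\Big|\sum_{t\in I}u(B^t)\Big| .
\]
For small $\delta$, the conditional variance of $u(B^t)$ is at least $c$, and $|u(\pi_t)|\le C\delta$. Lemma \ref{moment} therefore gives
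\begin{equation}
\E S\ge k\big(c\sqrt\ell-C\delta\ell\big).
\label{Slow}
\end{equation}
By (\ref{dec}), each block sum differs from the increment of $\Upsilon$ over that block by at most $C\sum_{t\in I}(|y_t|+\epsilon_t)$. So Lemma \ref{pin} provides a variable $X\ge0$ with
\begin{equation}
S\le C\sum_{t\le T}|y_t|+X,\qquad\E X\le Ck\bar e .
\label{Sup}
\end{equation}
In the next two arguments, $\varepsilon>0$ is a small constant on which $c$ and $C$ do not depend.

\smallskip\noindent\textit{The bound $T^{1/4}$.}
Take $\delta=0$ and $\ell=\lfloor\sqrt T\rfloor$, and suppose that $\bar e\le\varepsilon T^{1/4}$. Now $S$ is a sum of $k$ i.i.d.\ terms with mean at least $c\sqrt\ell$ and variance at most $C\ell$. By Chebyshev's inequality, $S\ge cT^{3/4}$ with probability at least $3/4$. By Markov's inequality, $X\le C\varepsilon T^{3/4}$ with probability at least $3/4$. For small $\varepsilon$, (\ref{Sup}) and the Cauchy--Schwarz inequality thus give
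\[
\mathbb{P}\Big(\sum_{t\le T}y_t^2\ge L\Big)\ge\frac12,\qquad L=c\sqrt T .
\]
Let $\tau$ be the first time at which $\sum_{t\le\tau}y_t^2\ge L$, or $T$ if there is none. Since $\delta=0$, the process $M$ is a martingale. We have $\sum_{t\le\tau}y_t^2\le L+1$ and $\E M_\tau^2\ge cL$. Lemma \ref{moment}, applied to the stopped martingale, gives
\[
\E|M_T|\ge\E|M_\tau|\ge cT^{1/4}.
\]
This contradicts Lemma \ref{pin} if $\varepsilon$ is small enough. Hence $e=\Omega(T^{1/4})$.

\smallskip\noindent\textit{The bound $T^{1/3}$.}
Suppose that $\lambda(\cdot)$ is not constant on $Q^\circ$. Choose $q$ and $d$ such that $q\pm d\in Q^\circ$ have different multipliers. Then $w(d)\ne0$, since otherwise both multipliers would equal $\lambda(q)$. Changing the sign of $d$ if necessary, we have $w(d)>0$.

Take $\ell=\lfloor T^{2/3}\rfloor$ and $\delta=\varepsilon T^{-1/3}$, and suppose that $e+1\le\varepsilon^2T^{1/3}$. Then $\bar e\le2\varepsilon^2T^{1/3}$. For small $\varepsilon$, (\ref{Slow}) and (\ref{Sup}) give $\E\sum_t|y_t|\ge cT^{2/3}$. Lemma \ref{pin} now yields
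\[
c\,\varepsilon T^{1/3}\le\E M_T\le C\varepsilon^2T^{1/3},
\]
which is false for small $\varepsilon$. Hence $e=\Omega(T^{1/3})$.

\smallskip\noindent\textit{The bound $T^{1/2}$.}
Suppose that exactly one of $x(\cdot)$ and $\lambda(\cdot)$ is constant on $Q^\circ$. By (\ref{exp}), $V=r_q$ on $Q^\circ$ for every $q\in Q^\circ$. Choose $q^1,q^2\in Q^\circ$ at which the other function takes different values, and let $\bar q$ be their midpoint. That function is linear-fractional, so it also differs at $q^1$ and $\bar q$. Put $\omega=r_{q^1}-r_{\bar q}$. Then
\[
\omega=\big(x(q^1)-x(\bar q)\big)w_{\bar q}\qquad\text{or}\qquad\omega=\big(\lambda(q^1)-\lambda(\bar q)\big)u_{\bar q},
\]
according to whether $\lambda(\cdot)$ or $x(\cdot)$ is constant. In both cases $\omega\ne0$, while $\omega(q^1)=V(q^1)-V(q^1)=0$.

Draw requests independently, from $q^1$ for $n$ slots and then from $q^2$. With $\lambda_2=\lambda(q^2)$, Lemma \ref{expand}(i) at $q^1$ and at $\bar q$ gives
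\[
R_{2n}+\lambda_2\Upsilon_{2n}=R_n+\lambda_2\Upsilon_n+\sum_{t=1}^n\omega(B^t)+\sum_{t=n+1}^{2n}\big(f_{P^t}+\lambda_2g_{P^t}-r_{\bar q}\big)(B^t)+\chi ,
\]
where $\E|\chi|\le C$. Given the first $n$ requests, the last sum has nonnegative mean, by (\ref{weak}) and $r_{\bar q}(q^2)=V(q^2)$. Therefore
\[
\sum_{t=1}^n\omega(B^t)\le C\big(|R_n|+|\Upsilon_n|\big)+\E\big[C\Err_{2n}+|\chi|\ \big|\ B^1,\dots,B^n\big].
\]
The right side is nonnegative. Its mean is at most $C(e+1)$, by Lemma \ref{pin} with $q=q^1$ and $\delta=0$. The positive part of the left side has mean at least $c\sqrt n$, by Lemma \ref{moment}. Hence $e=\Omega(\sqrt T)$, which completes the proof of Theorem \ref{main}. \carre

\end{document}
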